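# A Complexity Dichotomy for Discrete-Time Landing with Pointing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless convexification is no longer lossless after time discretization: the relaxed solution can violate the non-convex control constraints at a few grid points. This paper determines when the discrete-time problem itself can be solved globally, with no violation, in polynomial time. For a point mass with linear drag, landing under a circular pointing constraint is NP-hard in the plane but polynomial-time solvable in space. An engine-off mode makes it NP-hard in both. Unless P = NP, the tractable pointing constraints in space are exactly those whose forbidden directions form disjoint circular cones. For general linear systems of fixed dimension, the dividing line is Banchoff's two-piece property. The hardness results rest on a proof that subset sum remains NP-hard when the weights are the consecutive powers of one real number.

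## I. Introduction

Convex optimization is attractive for onboard guidance because it finds a global optimum in polynomial time. Lossless Convexification (LCvx) extends this guarantee to certain non-convex optimal control problems in continuous time. It covers lower bounds on thrust [1], pointing constraints [2], semi-continuous inputs [3] and discrete-valued inputs [4].

A flight computer solves a discrete-time problem, for which the guarantees are weaker. Luo, Echigo and Açıkmeşe [5] showed that the relaxed solution generically violates a magnitude constraint at no more than $n_x-1$ grid points, where $n_x$ is the state dimension. Luo, Spada and Açıkmeşe [6] obtained the same bound with a pointing constraint. For planar *dual-mode* control, in which the engine may also be off, they obtained $2n_x-2$ and tested the method on a landing vehicle with linear drag. Shapley–Folkman arguments give related bounds for general separable problems [7]. The recent method of [8] solves the sampled convex relaxation exactly.

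These results concern the relaxation. They leave open whether any method, convex or not, can solve the non-convex discrete-time problem in polynomial time.

**Contributions:** We answer this question for every semialgebraic pointing constraint (Theorem 7). For the landing model of [6], the answer includes the following cases.

| Constraint besides the magnitude bounds | Plane | Space |
|---|---|---|
| None | polynomial | polynomial |
| Circular pointing cone | NP-hard | polynomial |
| Disjoint circular keep-out cones | NP-hard | polynomial |
| Pyramidal or non-circular elliptic cone | – | NP-hard |
| Circular cone with an off mode | NP-hard | NP-hard |

If the dynamics could vary freely in time, hardness for a planar sector would follow directly from subset sum. The landing model has only one free dynamical parameter, the drag coefficient. We encode an NP-complete problem in this number and the initial state.

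In every control dimension, we prove that the problem is polynomial for fixed $n_x$ if the set of admissible directions has the two-piece property [9]. The algorithm needs no Slater, controllability or transversality assumption. If the property fails, the problem is NP-hard for time-invariant systems of fixed dimension.

**Notation:** We write $[a,b]_{\mathbb N}$ for the integers from $a$ to $b$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb S$ for the unit sphere of $\mathbb R^{n_u}$. Semialgebraic sets and maps are defined over $\mathbb Q$, which permits real algebraic parameters. An *edge* of a convex set is a one-dimensional face. A polynomial is *binary* if its coefficients lie in $\{0,1\}$. The symbol poly denotes a quantity bounded by a polynomial in the input size.

## II. Problem formulation

Fix $n_u\ge2$, rational bounds $0<\rho_{\min}\le\rho_{\max}$, and a nonempty closed semialgebraic *pointing set* $\Omega\subseteq\mathbb S$. The circular cone of [2], [6] corresponds to $\Omega=\{w\in\mathbb S:\xi^\top w\ge\gamma\}$, with $\|\xi\|=1$ and $0<\gamma<1$.

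**Problem 1 (P1):**
$$
\begin{aligned}
\underset{x,u}{\text{minimize}}\quad& m(x_{N+1})+\sum_{i=1}^N l_i(\|u_i\|)\\
\text{subject to}\quad& x_{i+1}=A_ix_i+B_iu_i+z_i,\\
&\rho_{\min}\le\|u_i\|\le\rho_{\max},\quad u_i/\|u_i\|\in\Omega,\qquad i\in[1,N]_{\mathbb N},\\
&x_1=x_{\rm init},\quad G(x_{N+1})=0 .
\end{aligned}
$$
All data are rational, and $G$ is affine. The terminal cost $m$ is a polynomial given by its full coefficient list, and it need not be convex. The running cost $l_i(r)=\alpha_ir+\beta_ir^2$, with $\alpha_i,\beta_i\ge0$, covers fuel and energy.

**Problem 2 (P2):** The dual-mode problem is P1 with $u_i=0$ also allowed and, as in [6], with running cost $l_i(\max(\|u_i\|,\rho_{\min}))$.

**Problem 3 (P3):** The *landing version* of P1 or P2 has state $x=(r,v)\in\mathbb R^{2n_u}$ and dynamics
$$\dot r=v,\qquad \dot v=-k_dv+u+g,$$
discretized by zero-order hold with step $t_f/N$. The cost is given by $l_i(r)=r$ and $m(x)=\kappa\|x\|^2$, and there is no terminal constraint. Gravity $g$ and the flight time $t_f$ are fixed and rational. An instance consists of $N$ and rational $x_{\rm init}$, $\kappa>0$ and $k_d\in(0,1/t_f]$.

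The matrices of P3 are irrational. Without a terminal constraint, rounding the data to polynomially many bits changes every cost by less than any prescribed $2^{-\rm poly}$. We therefore treat P3 as a special case of P1 or P2.

**Definition 1.** An algorithm *solves* a problem if, given an instance and a rational $\epsilon\in(0,1)$, it either correctly reports infeasibility or returns real algebraic controls such that:

- the control constraints hold exactly at every grid point;
- $\|G(x_{N+1})\|\le\epsilon$;
- the cost is at most $J^*+\epsilon$, where $J^*$ is the optimal value.

*Polynomial time* means polynomial in $N$ and the bit lengths of the data and of $\epsilon$.

The dependence on accuracy is thus polynomial in $\log(1/\epsilon)$, as it is for interior-point methods.

**Definition 2.** The set $\Omega$ has the *two-piece property* if its intersection with every closed half-space is connected or empty. It is *round* if it is a point, the whole sphere, or, for $n_u\ge3$, the complement in $\mathbb S$ of finitely many pairwise disjoint open spherical caps.

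The geometry in the next lemma is classical [9], [10]. We prove the form that we need.

**Lemma 1.** *A round set has the two-piece property. If $n_u\le3$ and $\Omega$ is not round, then $\operatorname{conv}\Omega$ has an edge.*

*Proof.* A closed half-space $H$ meets a Euclidean sphere of dimension at least one in a path-connected or empty set. This settles the whole sphere, and the case of a point is trivial.

Let $\Omega$ be the complement of disjoint open caps $K_j$, with $n_u\ge3$. Each $\partial K_j$ is a sphere of dimension at least one and lies in $\Omega$. Join two points of $\Omega\cap H$ by a path in $\mathbb S\cap H$. For each $j$ in turn, replace the part between the first and last visits to $\partial K_j$ by a path in $\partial K_j\cap H$. The resulting path lies in $\Omega\cap H$.

Now suppose that $\Omega$ is not round. If $n_u=2$, a component of $\mathbb S\setminus\Omega$ is an arc with distinct endpoints, and its chord is an edge.

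If $n_u=3$, take a largest open cap $K$ in each of the finitely many components of $\mathbb S\setminus\Omega$. The circle $\partial K$ contains at least two points of $\Omega$, since moving the center away from a single contact point would allow a larger cap. If $\partial K\subseteq\Omega$, then $K$ is the whole component. Since $\Omega$ is not round, some $\partial K$ is not contained in $\Omega$. Its plane supports $\operatorname{conv}\Omega$ along the face $\operatorname{conv}(\Omega\cap\partial K)$, which has an edge by the planar case. A face of a face is a face. ∎

## III. Theoretical guarantee under the two-piece property

In this section, $\Omega$ has the two-piece property and $n_x$ is fixed. We reduce P1 to polynomially many problems in a fixed number of variables.

Let $q=n_u+2$ and
$$W=\{(\sigma w,\sigma,s): w\in\Omega,\ \rho_{\min}\le\sigma\le\rho_{\max},\ \sigma^2\le s\le\rho_{\max}^2\}\subset\mathbb R^q .$$
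Write $v_i=(u_i,\sigma_i,s_i)$ and $c_i=(0,\alpha_i,\beta_i)$. Eliminating the states gives $x_{N+1}=y_0+\sum_iC_iv_i$. Let $\bar J=2^{\rm poly}$ bound $|m(x_{N+1})+\sum_ic_i^\top v_i|$ on $W^N$, and put
$$\Psi(y)=m(y_0+y)+(2\bar J+1)\epsilon^{-2}\|G(y_0+y)\|^2 .$$

**Problem 4 (P4):**
$$\underset{v\in W^N}{\text{minimize}}\quad\Phi(v)=\Psi\Big(\sum_iC_iv_i\Big)+\sum_ic_i^\top v_i .$$

If P1 is feasible, then $\min\Phi\le J^*$. The controls of an $\epsilon$-minimizer of P4 then have cost at most $J^*+\epsilon$ and satisfy $\|G(x_{N+1})\|\le\epsilon$. It therefore suffices to find an $\epsilon$-minimizer, and to report infeasibility if the last inequality fails.

**Lemma 2.** *A strict local minimizer of a linear function on $W$ is a global minimizer.*

*Proof.* Let $(\sigma w,\sigma,s)$ be a strict local minimizer of $p^\top u+a\sigma+bs$. Then $w$ is an isolated point of the connected set $\{w'\in\Omega:p^\top w'\le p^\top w\}$. Hence $w$ minimizes $p^\top w'$ over $\Omega$. With $w$ fixed, $(\sigma,s)$ locally minimizes a linear function on a convex set, so it does so globally. Since all magnitudes are positive, the claim follows. ∎

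We use the Crandall–Ishii theorem on sums, applied to the zero function on each copy of $W$.

**Theorem 1 ([11, Theorem 3.2]).** *Let $\hat v$ minimize a $C^2$ function $\varphi$ over $W^N$, let $\mathcal A=\nabla^2\varphi(\hat v)$, and let $\tau>0$. There are symmetric matrices $X_i$ with*
$$\operatorname{diag}(X_1,\dots,X_N)\preceq\mathcal A+\tau\mathcal A^2$$
*such that each $(\hat v_i,\nabla_{v_i}\varphi(\hat v),X_i)$ is a limit of triples $(v,p,X)$ with $v\in W$ and*
$$p^\top(v'-v)+\tfrac12(v'-v)^\top X(v'-v)\ge-o(\|v'-v\|^2)\quad\text{as }v'\to v\text{ in }W. \tag{1}$$

The results of [5], [6] say that the relaxed optimum is feasible at all but a few grid points. The next theorem is a counterpart for the true optimum. Put $p_i(\eta)=C_i^\top\eta+c_i$.

**Theorem 2 (Minimum Principle).** *For any cost vectors $c_i$, P4 has a global minimizer $v^*$ and a vector $\eta\in\mathbb R^{n_x}$ such that $v_i^*$ minimizes $p_i(\eta)^\top v$ over $W$ for all but at most $n_x$ indices $i$.*

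*Proof.* For $\delta>0$, let $\hat v$ minimize $\varphi(v)=\Phi(v)-\frac\delta2\|v\|^2$ over $W^N$. Apply Theorem 1 with $\tau=1/(2\delta)$.

The kernel of $[C_1,\dots,C_N]$ has codimension at most $n_x$, and $\mathcal Ay=-\delta y$ for $y$ in it. Thus $\operatorname{diag}(X_i)$ is negative definite on this kernel. If $n_x+1$ of the $X_i$ were not negative definite, $\operatorname{diag}(X_i)$ would be positive semidefinite on a subspace of dimension $n_x+1$. That subspace would meet the kernel nontrivially, which is impossible.

Suppose that $X_i\prec0$. The approximating triples eventually have $X\prec0$, so (1) makes $v$ a strict local minimizer of $p^\top v'$ on $W$. By Lemma 2 it is a global minimizer. In the limit, $\hat v_i$ minimizes
$$\big(p_i(\hat\eta)-\delta\hat v_i\big)^\top v\ \text{ over }W,\qquad \hat\eta=\nabla\Psi\Big(\sum_jC_j\hat v_j\Big).$$
Finally, let $\delta\to0$ along a sequence on which $\hat v$ converges and the exceptional indices do not change. ∎

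Theorem 2 expresses most controls as algebraic functions of $\eta$. A sum of $N$ such functions can have exponential degree, so we replace them by rational functions. Vigneron [12] optimizes such sums in time polynomial in $1/\epsilon$, whereas we need $\log(1/\epsilon)$.

**Lemma 3.** *Fix a bounded semialgebraic map $\nu:\mathbb R^q\to\mathbb R^q$. Given $\delta=2^{-L}$, one can compute in time polynomial in $L$ a list of rational maps $R_j$ over $\mathbb Q$ with the following property. At every $p$, some $R_j$ is defined and satisfies $\|R_j(p)-\nu(p)\|\le\delta$.*

*Proof.* After scaling and separating coordinates, assume that $\nu$ takes values in $[-1,1]$. Describe its graph by sign conditions on finitely many polynomials in $(p,t)$. For each $p$, one of them is a nonzero polynomial in $t$ that vanishes at $\nu(p)$. Otherwise the graph would contain a vertical interval.

It thus suffices, for fixed $d$, to list rational functions of the coefficients of $f$ that approximate every root $r\in[-1,1]$ of every nonzero polynomial $f$ of degree at most $d$. We use induction on $d$. For $d=0$ there are no roots.

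Consider the points $\pm1$, the roots of $f'$ in $[-1,1]$, and those of $f''$ if $f''\not\equiv0$. Let $c$ be the one nearest to $r$. Put $\rho=|r-c|\le1$ and $\omega=1/(16d^2)$. By induction, we have a list containing an approximation $\tilde c$ with $|\tilde c-c|\le\omega\delta/2$. If $\rho\le\delta/2$, then $\tilde c$ is accurate enough. Otherwise, one of the points
$$t_0=\tilde c\pm(1-\omega)^j,\qquad 0\le j\le O(L),$$
satisfies $|t_0-r|\le2\omega\rho=1/(2\Gamma)$, where $\Gamma=4d^2/\rho$.

On $(r-\rho,r+\rho)$, the function $|f'|$ is positive and monotone. Each $t$ with $|t-r|\le\rho/2$ is therefore an endpoint of an interval of length $\rho/2$ on which $|f'|\le|f'(t)|$. Markov's inequality for polynomials gives $|f''(t)|\le\Gamma|f'(t)|$.

If $|t-r|\le1/(2\Gamma)$, it follows that $|f''|\le\Gamma e^{1/2}|f'(t)|$ between $t$ and $r$. The Newton iterates starting at $t_0$ thus satisfy $|t_{k+1}-r|\le\Gamma|t_k-r|^2$. They reach accuracy $\delta$ in $\lceil\log_2L\rceil$ steps.

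Each Newton step multiplies the degree and coefficient bit length of a rational function by at most a constant. The functions $\tilde c$ and the final iterates therefore form a list of polynomial size. ∎

We also use standard algorithms of real algebraic geometry [13]. In a fixed number of variables, one can eliminate quantifiers, enumerate realizable sign conditions and compute algebraic sample points. Each task takes time polynomial in the number, degrees and bit lengths of the input polynomials.

**Theorem 3.** *If $\Omega$ has the two-piece property, P1 is solvable in polynomial time for every fixed $n_x$.*

*Proof.* Let $\nu(p)$ be the lexicographically first minimizer of $p^\top v$ over $W$. This is a fixed bounded semialgebraic map.

*Step 1: breaking ties.* The minimizer is unique wherever the concave function $p\mapsto\min_Wp^\top v$ is differentiable. Ties therefore occur on a semialgebraic null set, which lies in the zero set of a fixed nonzero polynomial $\Delta$. Choose a rational vector $e$ at which the top-degree part of $\Delta$ is nonzero.

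For each index set $S$ of size $n_x+1$, consider the equations
$$\Delta(p_i(\eta)+t_ie)=0,\qquad i\in S.$$
For each $\eta$ they have finitely many solutions $(t_i)_{i\in S}$. The tuples that solve them for some $\eta$ thus form a set of dimension at most $n_x$ in $\mathbb R^{n_x+1}$. Eliminate $\eta$, and let $\Delta_S$ be the product of the nonzero polynomials in the resulting description. This set has empty interior, so $\Delta_S$ vanishes on it.

Fix $t_1,\dots,t_N$ in turn so that no $\Delta_S$ becomes identically zero. Each step excludes only polynomially many values. We can therefore choose the $t_i$ with polynomial bit length, and so small that replacing $c_i$ by $c_i+t_ie$ changes $\Phi$ by at most $\epsilon/8$.

After this replacement, every $\eta$ gives ties at no more than $n_x$ indices. By Theorem 2, some global minimizer satisfies
$$v_i=\nu(p_i(\eta))\quad\text{for all }i\notin S,\qquad\text{where }|S|\le2n_x. \tag{2}$$

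*Step 2: rational approximation.* Choose $\delta=2^{-\rm poly}$ so that moving each block of a point of $W^N$ by at most $\delta$ changes $\Phi$ by at most $\epsilon/8$. Apply Lemma 3, and compute quantifier-free descriptions of the sets
$$\mathcal D_j=\{p: R_j(p)\text{ is defined and }\|R_j(p)-\nu(p)\|\le\delta\}.$$
For each $\eta$, let $j_i$ be the first index with $p_i(\eta)\in\mathcal D_{j_i}$. The vector $(j_1,\dots,j_N)$ is determined by the signs of polynomially many polynomials in $\eta$. All vectors that occur can therefore be listed in polynomial time.

*Step 3: optimization.* For each listed vector and each $S$ with $|S|\le2n_x$, substitute $v_i=R_{j_i}(p_i(\eta))$ in $\Phi$ for $i\notin S$. Consider the result subject to $v_i\in W$ for $i\in S$ and $p_i(\eta)\in\mathcal D_{j_i}$ for all $i$.

This is a rational function of polynomial degree and bit length in at most $n_x+2n_xq$ variables. Its values are bounded by $2^{\rm poly}$. Bisection on the value finds a point within $\epsilon/2$ of the infimum over all these problems. Return the corresponding point (2), which lies in $W^N$. Steps 1 and 2 each lose at most $\epsilon/4$, so it is an $\epsilon$-minimizer of P4. ∎

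**Remark 1.** Suppose that $m$ is convex and there is no terminal constraint. Freeze the exceptional blocks of Theorem 2 at their optimal values, and relax the others to $\operatorname{conv}W$. By first-order optimality, $v^*$ solves this convex problem. Convexification thus has no gap once at most $n_x$ suitable controls are fixed.

## IV. Hardness analyses

We reduce from an NP-complete problem [14]: given a nonempty family of three-element sets of vertices, decide whether the vertices can be colored with two colors so that no triple is monochromatic. We call such a family *colorable*.

### A. Subset sums of a geometric sequence

**Theorem 4.** *From a family of triples one can compute, in polynomial time, integers $0<c<N={\rm poly}$ and a polynomial $T\in\mathbb Z[X]$ of degree less than $N$. One can also compute any polynomial number of bits of a real number $\lambda$ with $e^{-1/N}<\lambda\le1-N^{-2}$. These data have the following properties.*

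1. *If the family is colorable, some binary $P$ of degree less than $N$ satisfies $P(\lambda)=T(\lambda)$ and $P(1)=c$.*
2. *Otherwise, every binary $P$ of degree less than $N$ satisfies $|P(\lambda)-T(\lambda)|\ge2^{-N^2}$.*

We construct a polynomial $f$ for which $T+fQ$ is binary exactly when $Q$ describes a valid coloring. We then show that one real root of $f$ detects whether $f$ divides $P-T$. Encoding constraints in the coefficients of a polynomial multiple also appears in hardness proofs for ideal lattices [15]. The factorization step uses the classical ideas of Eisenstein's criterion and of Schinzel's work on lacunary polynomials.

*Proof. Step 1: construction.* Replace the family by two disjoint copies, with $2k$ vertices in total. If it is colorable, coloring the copies oppositely gives a valid coloring with $k$ vertices of each color.

Identify the vertices with the integers in
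$$\mathcal E=\{j+4kj^2:j\in[1,2k]_{\mathbb N}\},$$
and put $s=1+\max\mathcal E$. A sum of two elements determines $j+j'$ and $j^2+j'^2$, hence the pair. Consequently,
$$\text{for }d\ne0,\text{ at most one }e\in\mathcal E\text{ has }e+d\in\mathcal E. \tag{3}$$

Let the triples be $\mathcal C_1,\dots,\mathcal C_{M-1}$, and let $U=1+X+\dots+X^{2s-1}$. Define
$$
\begin{aligned}
F_0&=1,&T_0&=\sum_{0\le e<s,\ e\notin\mathcal E}X^e,\\
F_j&=\sum_{e\in\mathcal C_j}X^{s-e},&T_j&=-X^s\qquad(0<j<M),\\
F_M&=-X^s,&T_M&=U.
\end{aligned}
$$
Put $(\bar F_j,\bar T_j)=(-F_j,U-T_j)$ for $j<M$, and $(\bar F_M,\bar T_M)=(F_M,T_M)$.

Let $D=2s(M+1)$, let $n$ be the least power of two with $n\ge105D^4$, and let $N=n+D$. Set
$$F=\sum_{j=0}^MX^{2sj}F_j,\qquad\bar F=\sum_{j=0}^MX^{2sj}\bar F_j,\qquad T=\sum_{j=0}^MX^{2sj}(T_j+X^n\bar T_j).$$
Then $F+\bar F=-2X^{D-s}$. Define
$$f=F+X^n\bar F=(1-X^n)F-2X^{N-s}. \tag{4}$$
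This polynomial has degree $N-s$, leading coefficient $-1$, and all coefficients in $\{0,\pm1\}$. Moreover, $f(0)=1$ and $f(1)=-2$.

At $x_0=1-1/(2n)$ we have $x_0^n\le2/3$ and $F(x_0)\ge7x_0^D-1\ge5$. Hence $f(x_0)>0$, and bisection defines a root $\lambda\in(x_0,1)$. It satisfies $\lambda^N\ge1-N/(2n)>1/e$. Since $|f'|\le N^2$ on $[0,1]$, it also satisfies $1-\lambda\ge N^{-2}$.

*Step 2: binary polynomials encode colorings.* Let $Q\in\mathbb Z[X]$ have degree less than $s$. The polynomial $T+fQ$ consists of the non-overlapping blocks $T_j+F_jQ$ and $\bar T_j+\bar F_jQ$. Each barred block is binary exactly when its unbarred partner is.

Block $M$ is binary exactly when $Q$ is. Given this, block $0$ is binary exactly when $Q$ is supported on $\mathcal E$. Such a $Q$ is a coloring of the vertices.

For $0<j<M$, the coefficient of $X^{s+d}$ in $F_jQ$ is $\sum_{e\in\mathcal C_j}Q_{e+d}$. For $d\ne0$ it is $0$ or $1$, by (3). Block $j$ is therefore binary exactly when $\sum_{e\in\mathcal C_j}Q_e\in\{1,2\}$.

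Thus $T+fQ$ is binary exactly when $Q$ is a valid coloring. Property 1 follows with $c=T(1)-2k=D+2s-2k$.

*Step 3: factorization of $f$.* Since $f(1)=-2$, we can write $f=f_1f_2$ in $\mathbb Z[X]$, with $f_1$ irreducible and $f_2(1)=\pm1$. By (4), $f\equiv(1+X)^nF\pmod2$. Modulo 2, the factor $f_2$ is coprime to $1+X$, so $(1+X)^n$ divides $f_1$. Hence $\deg f_1\ge n$ and $\deg f_2<D$.

Let $\alpha$ be a root of $f_2$. It is a nonzero algebraic integer of degree $d<D$. Denote its conjugates by $\alpha_j$ and its Mahler measure by $\mathcal M=\prod_j\max(1,|\alpha_j|)$. We have $\bar F(\alpha)\ne0$, since otherwise $F(\alpha)=0$ as well, contrary to $F+\bar F=-2X^{D-s}$.

If $|\alpha_j|\le1$, then $|\bar F(\alpha_j)|\le D$. If $|\alpha_j|>1$, then
$$|\bar F(\alpha_j)|=|\alpha_j|^{-n}|F(\alpha_j)|\le D|\alpha_j|^{D-n}.$$
The product of the $\bar F(\alpha_j)$ is a nonzero integer, so $\mathcal M^{n-D}\le D^D$. This gives $\log\mathcal M<1/(104D^2)$.

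Blanksby and Montgomery [16] proved that a nonzero algebraic integer of degree $d$ that is not a root of unity has $\mathcal M>1+1/(52d\log 6d)$. Here that would give $\log\mathcal M>1/(104D^2)$. Hence $\alpha$ is a root of unity.

Up to sign, $f_2$ is therefore a product of cyclotomic polynomials. In particular, $\lambda$ is a root of $f_1$. The orders $d_l$ of the cyclotomic factors exceed 1, because $f_2(1)\neq0$. Each order is at most twice the square of the corresponding degree. Thus
$$Z=\prod_l(1+X+\dots+X^{d_l-1})$$
is a multiple of $f_2$ with nonnegative coefficients, constant term $1$, and degree at most $2D^2$.

*Step 4: one root detects divisibility.* Let $P$ be binary of degree less than $N$, put $H=P-T$, and suppose that $H(\lambda)=0$. Then $f_1$ divides $H$, so
$$ZH=f\tilde Q=F\tilde Q+X^n\bar F\tilde Q,\qquad\deg\tilde Q<s+2D^2 .$$
The right side has no terms of degree in $[3D^2,n)$. The coefficients of $H$ in degrees $[D,n)$ are nonnegative, because those of $T$ are zero there. Comparing coefficients shows that $H$ has no terms of degree in $[3D^2,n)$.

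Write $H=H_0+X^nH_1$ with $\deg H_0<3D^2$. Since $5D^2<n$, we obtain $ZH_0=F\tilde Q$ and $ZH_1=\bar F\tilde Q$. Adding these equations gives
$$Z(H_0+H_1)=-2X^{D-s}\tilde Q .$$
Hence $Z$ divides $\tilde Q$ over $\mathbb Q$, and $H=fQ$ with $\deg Q<s$. The coefficients of $Q$ are integers because $-f$ is monic. By Step 2, the family is colorable.

If the family is not colorable, $H(\lambda)$ is therefore a nonzero algebraic integer. The coefficients of $H$ lie in $[-2,2]$, and all roots of $f$ have modulus less than 2. Every conjugate of $H(\lambda)$ thus has modulus at most $2^{N+1}$. There are at most $N$ conjugates, and their product is a nonzero integer. This gives $|H(\lambda)|\ge2^{-N^2}$. ∎

### B. The landing problem

Put $\Theta=\Omega$ for P1 and $\Theta=\Omega\cup\{0\}$ for P2. Both remaining reductions use the following observation.

**Lemma 4.** *Suppose that a family of triples determines linear dynamics, a polynomial horizon, and an affine function $Y$ of the final state. Assume that all data are bounded by $2^{\rm poly}$ and computable to any polynomial number of bits in polynomial time. Assume also that the minimum of $\|Y\|$ over $u_i\in\rho_{\min}\Theta$ is zero if the family is colorable, and at least $\zeta=2^{-\rm poly}$ otherwise. Then solving the problems with $m=\kappa\|Y\|^2$, $l_i(r)=r$ and no terminal constraint is NP-hard.*

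*Proof.* Choose $\kappa=2^{-\rm poly}$ so that the terminal cost is 1-Lipschitz in each control when all controls have norm at most $\rho_{\max}$. Shortening a nonzero control to length $\rho_{\min}$ then never increases the total cost. The optimal value is therefore a known constant plus $\kappa\min\|Y\|^2$.

The two cases differ by at least $\kappa\zeta^2$. Round the data so that every cost changes by at most $\kappa\zeta^2/8$. Solving with $\epsilon=\kappa\zeta^2/8$ and evaluating the cost distinguishes the cases. ∎

**Theorem 5.** *Suppose that $\operatorname{conv}\Theta$ has an edge $[a,b]$ that meets $\Theta$ only at its endpoints. Then the landing problem P3 is NP-hard.*

*Proof.* Such pairs $(a,b)$ form a semialgebraic set, so we may take $a$ and $b$ algebraic. Use the data of Theorem 4, and set $h=t_f/N$ and $k_d=-h^{-1}\log\lambda$. Then $1/N\le k_dt_f<1$.

In the coordinates $y=v+k_dr$ and $v$, the discretized dynamics read
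$$y_{i+1}=y_i+h(u_i+g),\qquad v_{i+1}=\lambda v_i+\frac{1-\lambda}{k_d}(u_i+g).$$
Write $u_{N-i}=\rho_{\min}w_i$ for $i\in[0,N-1]_{\mathbb N}$, and define
$$Y_1=\sum_i(w_i-a)-c(b-a),\qquad Y_2=\sum_i\lambda^i(w_i-a)-T(\lambda)(b-a).$$
Choose the initial state so that
$$y_{N+1}=h\rho_{\min}Y_1,\qquad v_{N+1}=\frac{1-\lambda}{k_d}\rho_{\min}Y_2 .$$
The norms of $x_{N+1}$ and $(Y_1,Y_2)$ then agree up to polynomial factors.

If the family is colorable, take the coefficients $P_i$ from Theorem 4. The choice $w_i=a+P_i(b-a)$ gives $x_{N+1}=0$.

For the converse, consider $(w,w',t)\in\Theta\times\operatorname{conv}\Theta\times[0,1]$. Since $[a,b]$ is a face, the condition $tw+(1-t)w'\in[a,b]$ forces $t=0$ or $w\in\{a,b\}$. The Łojasiewicz inequality [17, Section 2.6] on this compact semialgebraic set gives constants $C$ and $\ell$, independent of the family, with
$$\big(t\operatorname{dist}(w,\{a,b\})\big)^\ell\le C\operatorname{dist}\big(tw+(1-t)w',[a,b]\big). \tag{5}$$

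Suppose that all $w_i\in\Theta$ and $\|Y_1\|,\|Y_2\|\le\zeta$. The mean of the $w_i$ is within $\zeta$ of $[a,b]$. Apply (5) with $t=1/N$, $w=w_i$, and $w'$ the mean of the others. Each $w_i$ is then within $\delta=N(C\zeta)^{1/\ell}$ of a point $a+P_i(b-a)$ with $P_i\in\{0,1\}$. Hence
$$\|b-a\|\,|P(\lambda)-T(\lambda)|\le\zeta+N\delta .$$
For a suitable $\zeta=2^{-\rm poly}$, this gives $|P(\lambda)-T(\lambda)|<2^{-N^2}$, so the family is colorable. Lemma 4 applies with $Y=x_{N+1}$. ∎

### C. Control in any dimension

For $n_u\ge4$, Lemma 1 provides no edge. We must work with local minimizers of a linear function, which need not be global.

**Lemma 5.** *Suppose that $\Theta=\Omega$ lacks the two-piece property, or that $\Theta=\Omega\cup\{0\}$. There are distinct algebraic points $a,b\in\Theta$, an algebraic vector $p$, and $c_0>0$ such that*
$$p^\top(w-o)\ge c_0\|w-o\|^2\quad\text{for }o\in\{a,b\}\text{ and all }w\in\Theta\text{ near }o. \tag{6}$$
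*In the second case one can take $b=0$.*

*Proof.* In the second case, take any algebraic $a\in\Omega$, $b=0$ and $p=-a$.

In the first case, some set $\Omega\cap\{p_0^\top w\le h_0\}$ splits into two disjoint nonempty compact sets. Cover them by semialgebraic open sets $O_1,O_2$ with disjoint closures. On $\Omega\cap\partial O_j$ we have $p_0^\top w>h_0$. For $p$ near $p_0$, all minimizers of $p^\top w$ over $\Omega\cap\overline{O_j}$ therefore lie in $O_j$.

The minimum values $h_j(p)$ are semialgebraic functions, hence $C^2$ on a dense open set. Choose a rational $p$ near $p_0$ in that set. The minimizers $a=\nabla h_1(p)$ and $b=\nabla h_2(p)$ are unique and algebraic.

For $w\in\Omega\cap O_1$ and small $y$,
$$(p+y)^\top w\ge h_1(p+y)\ge(p+y)^\top a-C\|y\|^2 .$$
Taking $y=-t(w-a)$ with a small fixed $t>0$ gives (6) at $a$. The same argument applies at $b$. ∎

**Theorem 6.** *In either case of Lemma 5, the problem is NP-hard for time-invariant dynamics with $n_x=8n_u$ and a convex quadratic terminal cost.*

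*Proof.* We store each bit in a pair of controls. Let $\Pi$ be the orthogonal projection onto $(b-a)^\perp$. For $(w,w')\in\Theta^2$, define the affine functions
$$E=\big(w+w'-a-b,\ \Pi(w-a)\big),\quad\phi=p^\top(w+w'-a-b),\quad\theta=\frac{(b-a)^\top(w-a)}{\|b-a\|^2}.$$

On $\Theta^2$, the map $E$ vanishes only at $(a,b)$ and $(b,a)$, where $\theta$ equals $0$ and $1$. Indeed, a line meets $\mathbb S$ in at most two points. In the dual-mode case, the remaining candidate $w=-a$ gives $w'=2a\notin\Theta$.

By compactness and (6), there is a fixed integer $\Lambda\ge2$ such that $\|E\|,|\phi|\le\Lambda$ on $\Theta^2$ and
$$\|E\|\le1/\Lambda\ \Longrightarrow\ \|E\|^2+\operatorname{dist}(\theta,\{0,1\})^2\le\Lambda\phi . \tag{7}$$

Take the data of Theorem 4 and put $\mu=1/(2N^2\Lambda^2)$. For pairs $(w_k,w_k')$ with $k\in[0,N-1]_{\mathbb N}$, let
$$Y=\Big(\sum_k\mu^kE_k,\ \ \sum_k\mu^{2k}\phi_k,\ \ \sum_kk\mu^{2k}\phi_k,\ \ \sum_k\lambda^k\theta_k-T(\lambda)\Big).$$

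The vector $\psi_k=(\mu^k,\mu^{2k},k\mu^{2k},\lambda^k)^\top$ equals $A_0^k\psi_0$ for a $4\times4$ matrix $A_0$. Use horizon $2N$, zero initial state, no external force, and
$$A=\begin{bmatrix}0&A_0\\ I_4&0\end{bmatrix}\otimes I_{n_u},\qquad B=\begin{bmatrix}\psi_0\\0\end{bmatrix}\otimes I_{n_u}.$$
Set $u_{2N-2k}=\rho_{\min}w_k$ and $u_{2N-2k-1}=\rho_{\min}w_k'$. The final state consists of $\rho_{\min}\sum_k\psi_k\otimes w_k$ and $\rho_{\min}\sum_k\psi_k\otimes w_k'$, so $Y$ is an affine function of it.

If the family is colorable, choosing the pairs according to the coefficients of $P$ gives $Y=0$.

Conversely, suppose that $\|Y\|\le\zeta\le\mu^{2N}$. We claim that $\|E_k\|\le1/\Lambda$ for every $k$. If not, let $k$ be the first index at which this fails. The second and third components of $Y$ give
$$\Big|\sum_j(k-j)\mu^{2j}\phi_j\Big|\le N\mu^{2N}.$$
The terms with $j<k$ are nonnegative by (7), and the term $j=k$ vanishes. The remaining terms have total absolute value at most $N^2\Lambda\mu^{2k+2}$. Thus $\mu^{2j}\phi_j\le2N^2\Lambda\mu^{2k+2}$ for $j<k$, and (7) gives
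$$\mu^j\|E_j\|\le2N\Lambda\mu^{k+1}.$$
The same bound holds trivially for $j>k$. The first component of $Y$ now gives $\mu^k\|E_k\|\le2N^2\Lambda\mu^{k+1}=\mu^k/\Lambda$, a contradiction.

All $\phi_k$ are therefore nonnegative, so $\phi_k\le\zeta\mu^{-2N}$. By (7), each $\theta_k$ is within $\sqrt{\Lambda\zeta}\,\mu^{-N}$ of a bit $P_k$. Hence
$$|P(\lambda)-T(\lambda)|\le\zeta+N\sqrt{\Lambda\zeta}\,\mu^{-N}.$$
For a suitable $\zeta=2^{-\rm poly}$, the right side is less than $2^{-N^2}$, so the family is colorable. Lemma 4 completes the proof. ∎

### D. The classification

**Theorem 7 (Main Theorem).** *Fix $0<\rho_{\min}\le\rho_{\max}$ and a nonempty closed semialgebraic set $\Omega\subseteq\mathbb S$.*

1. *If $\Omega$ has the two-piece property, P1 is solvable in polynomial time for every fixed $n_x$. Otherwise it is NP-hard, even for time-invariant dynamics with $n_x=8n_u$.*
2. *For $n_u\in\{2,3\}$, the landing version of P1 is solvable in polynomial time if $\Omega$ is round, and is NP-hard otherwise.*
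3. *P2 is NP-hard for every $\Omega$, even for time-invariant dynamics with $n_x=8n_u$. If $\Omega$ lies in an open hemisphere, the landing version of P2 is already NP-hard.*

*Proof.* Part 1 follows from Theorems 3 and 6. Part 2 follows from Lemma 1 and Theorems 3 and 5, since a chord meets $\mathbb S$ only at its endpoints.

The first claim of part 3 is Theorem 6. If $\Omega$ lies in an open hemisphere, it generates a closed pointed convex cone. This cone has an extreme ray through some $a\in\Omega$. Then $[0,a]$ is an edge of $\operatorname{conv}(\Omega\cup\{0\})$, and Theorem 5 applies. ∎

**Remark 2.** The assumptions of [6] do not remove the hardness. Consider a planar sector with $0<\gamma<1$ and $\rho_{\min}<\rho_{\max}$. The instances of Theorem 5 have no terminal constraint, so the rank and Slater conditions hold. The segment $\rho_{\min}[a,b]$ lies on the boundary of the relaxed control set. A small shift of $x_{\rm init}$ therefore makes $x_{N+1}=0$ unreachable for the relaxation, which gives transversality.

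For controllability, replace the rounded pair $(A,B)$ by
$$(1-t)(A,B)+t\big(\operatorname{diag}(1,2,3,4),\mathbf 1e^\top\big),$$
where $e$ is a fixed generic rational vector. The strong controllability assumption of [6] requires at most $2N^4$ determinants to be nonzero. Each is a polynomial in $t$ of degree at most $4N$. At $t=1$ it is a nonzero multiple of a generalized Vandermonde determinant, so it is nonzero. One of polynomially many small rational values of $t$ therefore works.

Both perturbations can be taken small enough, with polynomially many bits, to preserve transversality and the cost gap. The relaxations then violate at most three grid points for P1 and six for P2, yet the problems remain NP-hard.

**Remark 3.** The reductions require polynomially many correct digits. They exclude an exact polynomial-time convexification unless P = NP, but they do not exclude good approximations at fixed accuracy. The exponent in Theorem 3 is large and grows with $n_x$, so that algorithm is not intended for onboard use.

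## V. Conclusion

This paper classified pointing constraints by the complexity of the discrete-time problem that they produce. The two-piece property gives a minimum principle with at most $n_x$ exceptions and a polynomial-time global algorithm in fixed dimension. Every other pointing set, and every dual-mode constraint, gives an NP-hard problem. For landing with linear drag, planar pointing and dual-mode control are already NP-hard, while circular pointing in space is tractable. A fast exact solver for the tractable cases, and the effect of state constraints along the trajectory, remain open.

## References

[1] B. Açıkmeşe and S. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid. Control Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

[2] B. Açıkmeşe, J. M. Carson, and L. Blackmore, "Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 6, pp. 2104–2113, 2013.

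[3] D. Malyuta and B. Açıkmeşe, "Lossless convexification of optimal control problems with semi-continuous inputs," *IFAC-PapersOnLine*, vol. 53, no. 2, pp. 6843–6850, 2020.

[4] F. Arenas-Uribe, H. A. Poonawala, and J. B. Hoagg, "Geometric conditions for lossless convexification in linear optimal control with discrete-valued inputs," arXiv:2511.07711, 2025.

[5] D. Luo, K. Echigo, and B. Açıkmeşe, "Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems," arXiv:2410.09748, 2024.

[6] D. Luo, F. Spada, and B. Açıkmeşe, "Discrete-time lossless convexification for pointing constraints," arXiv:2501.06931, 2025.

[7] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, pp. 355–378, 2016.

[8] V. Upadhyay, S. Ganguly, and D. Chatterjee, "Exact solutions to a class of constrained optimal control problems via lossless convexification for digital control," arXiv:2607.12109, 2026.

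[9] T. F. Banchoff, "The spherical two-piece property and tight surfaces in spheres," *J. Differential Geom.*, vol. 4, pp. 193–205, 1970.

[10] N. H. Kuiper, "Taut sets in three space are very special," *Topology*, vol. 23, pp. 323–336, 1984.

[11] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, pp. 1–67, 1992.

[12] A. Vigneron, "Geometric optimization and sums of algebraic functions," *ACM Trans. Algorithms*, vol. 10, no. 1, 2014.

[13] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[14] L. Lovász, "Coverings and colorings of hypergraphs," in *Proc. 4th Southeastern Conf. Combinatorics, Graph Theory, and Computing*, 1973, pp. 3–12.

[15] Y. Feng, J. Liu, H. Luo, and Y. Pan, "SVP$_\infty$ is NP-hard for power-of-two cyclotomic ideals," arXiv:2611.14334, 2026.

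[16] P. E. Blanksby and H. L. Montgomery, "Algebraic integers near the unit circle," *Acta Arith.*, vol. 18, pp. 355–369, 1971.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
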